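# Double Greedy Submodular Maximization Without Concurrency Control

Claude

*Autonomous unpublished manuscript*

## Abstract

The double greedy algorithm attains the optimal factor of 1/2 for unconstrained submodular maximization. Its coordination-free parallel version, CF-2g, was introduced by Pan et al. [1] as a way to give up that guarantee in exchange for speed. We ask how many threads it takes before the guarantee is actually lost. Suppose that $n$ shuffled elements are processed by $P$ threads whose speeds are arbitrary but independent of the algorithm's random choices. We show that CF-2g achieves $1/2-8P/n$ on every nonnegative submodular function, and that the order $P/n$ is tight. For $P\le cn^{1/4}$, with $c$ an absolute constant, it retains the full factor 1/2. The better of two runs retains 1/2 for $P\le c\sqrt n$, and this threshold is tight for any fixed number of runs. Serializability is therefore unnecessary for the optimal guarantee, even with polynomially many threads.

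## 1 Introduction

Graph cuts, coverage with costs, and many other objectives in machine learning are submodular but not monotone. The double greedy algorithm of Buchbinder et al. [2] maximizes any nonnegative submodular function within a factor of 1/2 in one pass. No better constant is possible with polynomially many queries [3].

Pan et al. [1] parallelized this algorithm in two ways. In CF-2g, threads act on stale copies of the solution. In CC-2g, a transaction that might be affected by a concurrent one fails and is redone serially. CC-2g reproduces the serial output, and hence the factor 1/2. For CF-2g they proved an additive error bound in terms of the staleness of the marginal gains. They evaluated it for graph cuts and a simple set cover function, assuming random order and bounded delay. For general functions this gives no approximation factor, and even in the two examples the bound falls below 1/2 as soon as transactions overlap.

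This leaves a basic question: *how much concurrency does it take to destroy the factor 1/2?* We find that random order gives double greedy a small surplus over 1/2, and that the surplus pays for polynomially many uncoordinated threads. Our results are the following.

1. CF-2g achieves $1/2-8P/n$ for every nonnegative submodular function. No bound on the delay is needed.
2. The unmodified algorithm is a 1/2-approximation for $P\le cn^{1/4}$. The better of two runs is a 1/2-approximation for $P\le c\sqrt n$.
3. There are instances on which the best of $k$ runs achieves at most $1/2-P/(2n)+O(\sqrt{k/n})$. Thus the loss in the first result and the two-run threshold are both optimal up to constants.
4. CC-2g has no comparable general guarantee on its overhead. With two threads and random order, a constant fraction of its transactions can fail.

For a single run we locate the threshold only between $n^{1/4}$ and $n^{1/2}$.

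Sec. 2 recalls the serial algorithm and Sec. 3 defines the execution model. Sec. 4 explains what random order provides, and Sec. 5 states the theorems. All proofs are in the appendices.

## 2 Submodular Maximization

Let $|V|=n$, and let $F:2^V\to\mathbb R_{\ge0}$ be submodular: $F(A\cup e)-F(A)\ge F(B\cup e)-F(B)$ whenever $A\subseteq B$ and $e\notin B$. Fix a maximizer $OPT$, with value $F^*$. Write $x_+=\max(x,0)$ and
$$q(a,b)=\frac{a_+}{a_++b_+},$$
with $q=1/2$ when the denominator vanishes.

**The serial double greedy algorithm.** The algorithm starts from $A^0=\emptyset$ and $B^0=V$. After $k$ steps, an undecided element $e\in B^k\setminus A^k$ has the two marginals
$$a^k(e)=F(A^k\cup e)-F(A^k),\qquad b^k(e)=F(B^k\setminus e)-F(B^k).$$
The next element is accepted (added to $A$) with probability $q(a^k(e),b^k(e))$. Otherwise it is rejected (removed from $B$). The output is $S=A^n=B^n$.

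However the decisions are made, submodularity implies that
$$a^k(e)\text{ and }b^k(e)\text{ are nonincreasing in }k,\qquad a^k(e)+b^k(e)\ge0.\tag{1}$$

## 3 Concurrency Model

In CF-2g, each thread repeatedly executes the following transaction on shared sets $A$ and $B$.

> **Algorithm 1: a CF-2g transaction [1]**
> 1. Take the next element $e$, and read possibly stale copies $\widehat A,\widehat B$.
> 2. Compute $\hat a=F(\widehat A\cup e)-F(\widehat A)$ and $\hat b=F(\widehat B\setminus e)-F(\widehat B)$.
> 3. With probability $q(\hat a,\hat b)$ add $e$ to $A$. Otherwise remove $e$ from $B$.

Number the transactions in the order of their writes. Transaction $i$ handles element $e_i$, and $(A^i,B^i)$ is the state after its write. Let $\kappa_i<i$ be the number of writes completed when it starts. Its copies satisfy
$$A^{\kappa_i}\subseteq\widehat A_i\subseteq A^{i-1},\qquad B^{\kappa_i}\supseteq\widehat B_i\supseteq B^{i-1}.$$
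Within these limits the copies may be inconsistent. An adversary who knows $e_i$ and the first $i-1$ transactions may choose them.

We assume that the *schedule* $(\kappa_i)$ is fixed and that $(e_1,\dots,e_n)$ is a uniformly random permutation. This holds, after conditioning on the timing, when the input is shuffled and the timing is independent of the shuffle and the coin flips. The examples in [1] also assume a uniformly random order.

A schedule has *contention at most $\tau$* if
$$|\{i:\kappa_i<k<i\}|\le\tau\quad\text{for every }k.$$
This holds if all delays are at most $\tau$. It also holds with $\tau=P-1$ for **any** schedule on $P$ threads, because every transaction counted is running on another thread when write $k$ occurs.

**The assumptions are needed.** In adversarial order the factor can be $O(1/P)$ [1, App. H.2]. For the timing assumption, let $F$ depend on only two elements $u,v$, with values $0,3,2,0$ on $\emptyset,\{u\},\{v\},\{u,v\}$. A scheduler that recognizes these elements can make both read the initial state, using two threads. The factor is then $7/15$ for every $n$.

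## 4 Coordination-Free Double Greedy in Random Order

Each transaction suffers from the staleness of its own element, and these errors appear unrelated. Random order allows us to charge all of them to one element. Let $\mathcal F_k$ be the history of the first $k$ transactions.

**Lemma 4.1.** *If $\phi$ is a function on $B^{i-1}\setminus A^{i-1}$ determined by $\mathcal F_{i-1}$, then $E[\phi(e_i)]=E[\phi(e_n)]$.*

The last element $e_n$ stays undecided throughout, and its marginals are monotone. Errors measured on it therefore telescope.

**Lemma 4.2.** *If the contention is at most $\tau$ and $x_0\ge\dots\ge x_{n-1}\ge0$, then $\sum_i(x_{\kappa_i}-x_{i-1})\le\tau x_0$.*

A direct application is too weak, since the initial marginals can be far larger than $F^*/n$. We instead truncate them at the scale $L$ of the marginals of $e_n$ after $8\tau$ transactions. Staleness costs at most $4\tau E[L]$ from then on, and the first $8\tau$ transactions have already gained at least this much.

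## 5 Analysis of Algorithms

Throughout, $F$ is nonnegative and submodular, and the contention is at most the integer $\tau$.

### 5.1 Approximation of CF-2g

**Theorem 5.1.** *The output of CF-2g satisfies $E[F(S)]\ge\left(\frac12-\frac{8\tau}{n}\right)F^*$.*

The proof is in Appendix B.

**Example: synchronous batches.** Divide the shuffled elements into $r=\lceil8/\epsilon\rceil$ nearly equal batches, and decide each batch in parallel. Then $\tau\le n/r$. We obtain a $(1/2-\epsilon)$-approximation in $r$ rounds with at most $2n+2r$ queries, essentially the cost of the serial algorithm.

### 5.2 Retaining the factor 1/2

**Theorem 5.2.** *There is an absolute constant $c>0$ such that the following hold.*

*(a) If $1\le\tau\le cn^{1/2}$, the outputs $S,S'$ of two independent runs satisfy*
$$E[\max\{F(S),F(S')\}]\ge\left(\tfrac12+cn^{-1/2}\right)F^*.$$
*The runs may have different schedules.*

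*(b) If $1\le\tau\le cn^{1/4}$, a single run satisfies*
$$E[F(S)]\ge\left(\tfrac12+cn^{-3/4}\right)F^*.$$

We show that if a run has expected value close to $F^*/2$, then its value follows a martingale with fluctuations of order at least $F^*/\sqrt n$. A second run converts these fluctuations into a gain (Appendix C).

For one run we show that this situation is contradictory (Appendix D). A nearly tight run must use nearly fair coins. Its output is then too insensitive to individual decisions to produce the required fluctuations.

### 5.3 Limits of scalability

**Theorem 5.3.** *Let $n$ and $P$ be multiples of 4 with $\sqrt n\le P\le n/5$. There are a nonnegative submodular $F$ with $F(\emptyset)=0$ and a schedule on $P$ threads such that, for every $k$, the best of $k$ runs has expected value at most*
$$\left(\frac12-\frac P{2n}+O\big(\sqrt{k/n}\big)\right)F^*.$$

In this schedule the $P$ threads start together, and all later transactions are serial (Appendix E). The theorem shows that the factor 1/2 is lost once $P$ exceeds a constant times $\sqrt{kn}$.

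**Example: failures of CC-2g.** For the two objectives analyzed in [1], the bounds on the error of CF-2g and on the failures of CC-2g grow together. In general these quantities can be far apart. Appendix F gives a function on which two threads cause $(1/16-o(1))n$ or more expected failures in random order. On the same input, CF-2g is a 1/2-approximation for large $n$ by Thm. 5.2(b).

## 6 Related Work

**Similar approach:** Random order is known to parallelize greedy independent set [4] and correlation clustering [5]. For asynchronous stochastic gradient descent, the number of workers can replace the maximum delay [6, 7].

Our potential function is that of [2]. Using an initial phase to control large marginals is related to the preprocessing in [8, 9]. Li et al. [10] used the quadratic slack in the double greedy inequality to compare nearly tight runs with a uniformly random set. Appendix D extends that comparison from expectations to fluctuations. Our lower bound perturbs the bipartite cut function underlying the hardness result of [3].

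**Similar problem:** In the synchronous model, a $(1/2-\epsilon)$-approximation takes $\tilde O(1/\epsilon)$ rounds [8, 9], with $\tilde O(n/\epsilon^4)$ value queries in [8]. Ene and Nguyen [11] recently obtained the optimal $O(\log(1/\epsilon))$ rounds, and constantly many in expectation, with $O(n/\epsilon+n\log n)$ queries. We do not improve their round complexity. Our guarantees use a constant number of queries per element regardless of $\epsilon$, need no barriers within a run, and reach 1/2 itself. To our knowledge, no approximation factor for CF-2g on general submodular functions was previously known.

## 7 Conclusion and Future Work

On shuffled input with oblivious timing, coordination-free double greedy keeps the optimal guarantee for polynomially many threads. With two runs and one final comparison, the threshold is $\Theta(\sqrt n)$.

We conjecture that a single run also tolerates $\Theta(\sqrt n)$ threads. It would also be useful to treat bounded delays that depend on the element being processed, and to find practical constants in Thm. 5.2.

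---

## A Bounds on stale transactions

*Proof of Lemma 4.1.* Given $\mathcal F_{i-1}$, the undecided elements are still in uniformly random order. So $e_i$ and $e_n$ have the same conditional law. □

*Proof of Lemma 4.2.* The sum equals $\sum_k|\{i:\kappa_i<k<i\}|\,(x_{k-1}-x_k)\le\tau x_0$. □

Consider one transaction, with true marginals $a,b$ and stale marginals $\hat a\ge a$, $\hat b\ge b$. Set
$$p=q(\hat a,\hat b),\qquad p^*=q(a,b),\qquad M=\max(a,b).$$
By (1), $|a|,|b|\le M$. Let $(m,w)=(a,b)$ if the element is in $OPT$, and $(m,w)=(b,a)$ otherwise. Define $\hat m,\hat w$ likewise. The decision disagrees with $OPT$ with probability $r=q(\hat w,\hat m)$. Put
$$G=pa+(1-p)b,\qquad D=(1-r)m+r(w-2m).$$

Let $D^*$ be the value of $D$ when the marginals are not stale. If $M=0$, then $D^*=0$. If $M>0$ and $a,b\ge0$, then $D^*=(a-b)^2/(a+b)$. If one marginal is negative, then $D^*\ge M$. Also, $D$ is linear in $r$, with slope of magnitude at most $4M$. Hence $D^*\ge0$ and
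$$(a-b)^2\le4MD^*,\qquad 4M(p^*-\tfrac12)^2\le D^*,\qquad|D-D^*|\le4M|p-p^*|.\tag{2}$$

For $L>0$, define the nondecreasing functions
$$\omega(x)=\frac{2Lx_+}{x_++L},\qquad\psi(x)=\min(x_+,3L),\qquad\chi(x)=\min(x_+,L).$$
They are nonnegative and bounded by $2L$, $3L$ and $L$, respectively. Write $\Delta\omega(a)=\omega(\hat a)-\omega(a)$, and similarly for the other functions and marginals.

**Lemma A.1.**

*(i) If $b\ge L$ and $a\ge-L$, then $G\ge\frac45L-\Delta\omega(a)$. The same holds with $a$ and $b$ exchanged.*

*(ii) If $M\le L$, then $(-D)_+\le\Delta\psi(w)+\Delta\chi(m)$.*

*(iii) If $M\le L$, then $M|p-p^*|\le\Delta\omega(a)+\Delta\omega(b)$.*

*Proof.* (i) Since $\hat b\ge L$, we have $p\le\omega(\hat a)/(2L)$. Using $(L-a)_+\le2L$,
$$G\ge L-p(L-a)_+\ge L-\Delta\omega(a)-\frac{a_+(L-a)_+}{a_++L}.$$
The fraction is at most $L/5$, because $5x(1-x)\le1+x$ for all $x$.

(ii) We consider three cases.

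**Case 1:** $\hat w\ge3L$. Both $m$ and $w-2m$ are at least $w_+-3L=-\Delta\psi(w)$. So is their convex combination $D$.

**Case 2:** $\hat w<3L$ and $m>0$. Let $v=\hat w_+$, so that $0\le r\le v/(m+v)$ and $\Delta\psi(w)=v-w_+$. By linearity it suffices to check the two endpoints. At $r=0$ we have $D=m>0$. At $r=v/(m+v)$,
$$(m+v)(D+v-w_+)=\begin{cases}m^2-mv+v^2-mw,&w\ge0,\\ m^2-mv+v^2+vw,&w<0.\end{cases}$$
Both expressions are at least $(m-v)^2$, since $-m\le w\le v$.

**Case 3:** $m\le0$. Now $w\ge|m|$, so $D\ge-(1-r)|m|$. If $m<0$, then $1-r\le\hat m_+/\hat w\le\hat m_+/|m|$. Hence $(1-r)|m|\le\min(\hat m_+,L)=\Delta\chi(m)$.

(iii) Assume $M>0$ and, by symmetry, $p\ge p^*$. Write $x=a_+$, $\hat x=\hat a_+$ and $y=b_+$. Then $M\le x+y$ and $p\le\hat x/(\hat x+y)$. Since $x,y\le L$,
$$M(p-p^*)\le\frac{(\hat x-x)y}{\hat x+y}\le\frac{(\hat x-x)L}{\hat x+L}\le\frac{2L^2(\hat x-x)}{(\hat x+L)(x+L)}=\Delta\omega(a).\qquad\square$$

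## B Proof of the approximation bound

We prove Thm. 5.1. Let $t=8\tau$. We may assume $t<n/2$, since otherwise the claim is trivial. A subscript $i$ on a quantity from Appendix A refers to transaction $i$; for example, $a_i=a^{i-1}(e_i)$. Let $\mathcal G_i$ consist of $\mathcal F_{i-1}$, the element $e_i$ and the copies it reads. Define
$$O^k=(OPT\cup A^k)\cap B^k,\qquad\Gamma_k=F(A^k)+F(B^k),\qquad\Phi_k=\Gamma_k+2F(O^k).$$
Then $O^0=OPT$ and $\Phi_n=2\Gamma_n=4F(S)$.

**The first $t$ transactions do little harm.** Let $O$ be any set, and let $T$ be contained in $O$ or disjoint from $O$. Submodularity and nonnegativity give
$$\sum_{e\in T}\big(F(O)-F(O\triangle e)\big)\le F(O)-F(O\triangle T)\le F(O).$$
Thus $\sum_{e\in V}(F(O)-F(O\triangle e))_+\le2F(O)$. The set $O^{k+1}$ is either $O^k$ or $O^k\triangle e_{k+1}$, so $E[F(O^{k+1})]\ge(1-\frac2{n-k})E[F(O^k)]$. Multiplying these inequalities,
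$$E[F(O^t)]\ge\frac{(n-t)(n-t-1)}{n(n-1)}F^*\ge\Big(1-\frac{2t}n\Big)F^*.\tag{3}$$
For $t=0$ the final bound is immediate.

**Decomposition of the remaining transactions.** A decision that agrees with $OPT$ changes $\Gamma$ by $m_i$ and leaves $O$ unchanged. A decision that disagrees changes $\Gamma$ by $w_i$. It lowers $F(O)$ by at most $m_i$, because $A^{i-1}\subseteq O^{i-1}\subseteq B^{i-1}$.

Let $Y_i=m_i$ in the first case and $Y_i=w_i-2m_i$ in the second. Then
$$\Phi_i-\Phi_{i-1}\ge Y_i,\qquad E[Y_i\mid\mathcal G_i]=D_i,\qquad E[\Gamma_i-\Gamma_{i-1}\mid\mathcal G_i]=G_i.$$
We can therefore write
$$4F(S)=\Phi_t+X+Z-\Lambda,\tag{4}$$
where
$$X=\sum_{i>t}(Y_i-D_i),\qquad Z=\sum_{i>t}\big(\Phi_i-\Phi_{i-1}-Y_i+(D_i)_+\big),\qquad\Lambda=\sum_{i>t}(-D_i)_+.$$
The terms of $X$ are martingale differences. The terms of $Z$ and $\Lambda$ are nonnegative.

**Lemma B.1.** *Let $L=\max\{a^t(e_n),b^t(e_n)\}$. Then*
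$$E[\Gamma_t]\ge\tfrac{22}5\tau E[L],\qquad E[\Lambda]\le4\tau E[L],\qquad E\sum_{i>t}M_i|p_i-p_i^*|\le4\tau E[L].$$

*Proof.* Replace each of $-G_i$, $(-D_i)_+$ and $M_i|p_i-p_i^*|$ by its supremum over
$$a^{i-1}(e_i)\le\hat a\le a^{\kappa_i}(e_i),\qquad b^{i-1}(e_i)\le\hat b\le b^{\kappa_i}(e_i).$$
Each supremum is a function of $e_i$ determined by $\mathcal F_{i-1}$. By Lemma 4.1, we may evaluate it at $e_n$ without changing its expectation. We bound the resulting sums for each outcome of the run separately.

Suppose $L>0$ and, by symmetry, $b^t(e_n)=L$. By (1), the marginals of $e_n$ satisfy $b\ge L$ and $a\ge-L$ up to time $t$. Lemmas A.1(i) and 4.2 bound the sum of the first $t$ gains from below by $\frac45Lt-2\tau L=\frac{22}5\tau L$. From time $t$ on, both marginals are at most $L$. Lemmas A.1(ii), A.1(iii) and 4.2 then bound each of the other two sums by $4\tau L$.

If $L=0$, both marginals are nonnegative up to time $t$ and zero from then on, so the same bounds hold. Taking expectations and using $\Gamma_0\ge0$ proves the lemma. □

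Combining (3), (4) and Lemma B.1 gives
$$4E[F(S)]\ge\Big(2-\frac{32\tau}n\Big)F^*+\frac25\tau E[L]+E[Z].\tag{5}$$
This proves Thm. 5.1. □

## C Nearly tight runs and the proof for two runs

Normalize $F^*=1$; the case $F^*=0$ is trivial. Call a run *$\epsilon$-tight* if
$$1\le\tau\le\epsilon n\qquad\text{and}\qquad E[F(S)]\le\tfrac12+\epsilon.$$
In Appendices C and D, $\epsilon$ is below a sufficiently small absolute constant, and all constants in $O(\cdot)$ are absolute. Put
$$\beta_i=p_i-\tfrac12,\qquad T_k=E\sum_{i>k}M_i.$$

**Lemma C.1.** *An $\epsilon$-tight run has the following properties.*

*(i) $E[Z+\Lambda+\Gamma_t+|\Phi_t-2|]=O(\epsilon)$.*

*(ii) $E\sum_{i>t}D_i^*=O(\epsilon)$ and $E\sum_{i>t}M_i\beta_i^2=O(\epsilon)$.*

*(iii) $T_k=O((1-k/n)^2+\epsilon)$ for $t\le k\le n$.*

*(iv) With probability at least $1/4$, $\sum_{i>t}|Y_i-D_i|\ge1/4$.*

*Proof.* (i) By (5), $\tau E[L]$ and $E[Z]$ are $O(\epsilon)$. So is $E[\Lambda]$, by Lemma B.1. By (3) and $F(O^t)\le1$, we have $E|F(O^t)-1|=O(\epsilon)$. Taking expectations in (4) now gives $E[\Gamma_t]=O(\epsilon)$, and the bound on $|\Phi_t-2|$ follows.

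(ii) By (2),
$$D_i^*\le(D_i)_++4M_i|p_i-p_i^*|,\qquad M_i\beta_i^2\le\tfrac12D_i^*+2M_i|p_i-p_i^*|.$$
Sum these inequalities and apply (i) and Lemma B.1.

(iii) By (2),
$$G_i\ge M_i-|a_i-b_i|\ge M_i-2\sqrt{M_iD_i^*}\ge\tfrac12M_i-2D_i^*.$$
Since $\Gamma_n-\Gamma_t\le2$, the last bound gives $T_t=O(1)$. The middle bound and Cauchy–Schwarz give $E[\Gamma_n-\Gamma_k]\ge T_k-O(\sqrt{\epsilon T_k})$.

For $t\le k<n$, let $W_k=2F(O^k)-\Gamma_k=\Phi_k-2\Gamma_k$. Since $\Phi_n=2\Gamma_n$ and $E[\Phi_n-\Phi_k]\le E[Z]$,
$$E[W_k]\ge2E[\Gamma_n-\Gamma_k]-E[Z].$$
On the other hand, submodularity gives
$$W_k\le\sum_{e\in O^k\setminus A^k}a^k(e)+\sum_{e\in B^k\setminus O^k}b^k(e),$$
so $E[W_k]\le(n-k)E[M_{k+1}]$. Hence, for an absolute $C\ge1$,
$$(n-k)(T_k-T_{k+1})\ge2T_k-C\sqrt{\epsilon T_k}-C\epsilon.$$

Let $u_k=(\sqrt{T_k}-C\sqrt\epsilon)_+$. If $u_k>0$, the right side is at least $2\sqrt{T_k}\,u_k$. The left side is at most $2(n-k)\sqrt{T_k}(\sqrt{T_k}-\sqrt{T_{k+1}})$. Therefore
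$$u_{k+1}\le\Big(1-\frac1{n-k}\Big)u_k.$$
This also holds if $u_k=0$, because $T_k$ is nonincreasing. Thus $u_k\le u_t(n-k)/(n-t)$, which proves (iii).

(iv) For either outcome of transaction $i$, we have $|Y_i|\ge\Gamma_i-\Gamma_{i-1}-2|a_i-b_i|$. So
$$\sum_{i>t}|Y_i-D_i|\ge2F(S)-\Big(\Gamma_t+Z+\Lambda+2\sum_{i>t}|a_i-b_i|\Big).$$
By (2), parts (i)–(iii) and Cauchy–Schwarz, the bracket has expectation $O(\sqrt\epsilon)$. It exceeds $1/4$ with probability $O(\sqrt\epsilon)$. Finally, $F(S)\le1$ and $E[F(S)]\ge\frac12-8\epsilon$ imply $\Pr[F(S)\ge\frac14]\ge\frac13-O(\epsilon)$. □

We use Burkholder's weak-type inequality [12]: every martingale $N_0,\dots,N_\ell$ satisfies, for all $\lambda>0$,
$$\lambda\Pr\Big[\sum_j(N_j-N_{j-1})^2\ge\lambda^2\Big]\le3E|N_\ell|.$$
Taking $\lambda=1/(8\sqrt n)$ and applying Cauchy–Schwarz gives the following.

**Corollary C.2.** *If $\ell\le n$, and $\sum_j|N_j-N_{j-1}|\ge1/8$ with probability at least $1/8$, then $E|N_\ell|\ge1/(192\sqrt n)$.*

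*Proof of Thm. 5.2(a).* Let $\epsilon=c/\sqrt n$, and suppose the expected maximum is less than $\frac12+\epsilon$. Then both runs are $\epsilon$-tight. By Thm. 5.1, both means lie in $[\frac12-8\epsilon,\frac12+\epsilon]$, and so
$$E|F(S)-F(S')|=2E[\max\{F(S),F(S')\}]-E[F(S)]-E[F(S')]\le18\epsilon.$$
Independence and Jensen's inequality give $E|F(S)-\frac12|=O(\epsilon)$. By (4) and Lemma C.1(i), $E|X|=O(c/\sqrt n)$. But Lemma C.1(iv) and Cor. C.2 give $E|X|\ge1/(192\sqrt n)$. This is a contradiction for small $c$. □

## D Proof for one run

For $t\le k\le n$, let *hybrid $k$* follow CF-2g for $k$ transactions and then decide the remaining elements by independent fair coins. Let $\mu(k,i)$ be the expectation of $M_i$ in hybrid $k$. Lemma 4.1 and (1) apply to hybrids too, so $\mu(k,i)$ is nonincreasing in $i$. Define
$$x_h=\max_{t\le k\le n}\mu(k,n-h+1),$$
which is nondecreasing in $h$.

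**Lemma D.1.** *In an $\epsilon$-tight run, $nx_1=O(\epsilon^{1/3})$.*

*Proof.* Fix $h$ with $2h\le n-t$. Let $s=n-2h+1$ and $H(k)=\sum_{i>s}\mu(k,i)$. Then $H(n)=T_s$, and monotonicity gives $hx_h\le\max_kH(k)$.

**Comparing neighboring hybrids.** For $k>t$, hybrids $k$ and $k-1$ differ only in the probability of accepting $e_k$. The difference is $\beta_k$.

Condition on $\mathcal G_k$, and continue the accepted and rejected branches with the same order and the same fair coins. For $j\ge k$, let $\alpha_j,\alpha_j'$ be the two marginals that $e_k$ would have if it were left undecided while $e_{k+1},\dots,e_j$ are decided. Then $(\alpha_k,\alpha_k')=(a_k,b_k)$ and $\alpha_n+\alpha_n'=0$.

A second difference of $F$ is symmetric in its two elements. So for $i>k$, the absolute difference in $a_i$ between the branches equals the amount by which accepting $e_i$ would lower $\alpha_{i-1}$. Likewise, the absolute difference in $b_i$ equals the amount by which rejecting $e_i$ would lower $\alpha_{i-1}'$. Each decision has probability 1/2. Hence the expected absolute difference in $M_i$ is at most
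$$2E[\alpha_{i-1}+\alpha'_{i-1}-\alpha_i-\alpha_i'\mid\mathcal G_k].$$
Summing over $i>k':=\max(k,s)$ gives
$$|H(k)-H(k-1)|\le4E\big[|\beta_k|\widetilde M_k\big],\qquad\widetilde M_k:=E[\max(\alpha_{k'},\alpha'_{k'})\mid\mathcal G_k].$$

By (1), $0\le\widetilde M_k\le M_k$. For $k\le s$, moving $e_k$ to position $s$ preserves the law of the order given $\mathcal F_{k-1}$. Therefore $E[\widetilde M_k]=\mu(k-1,s)\le x_{2h}$ for such $k$. It follows that
$$\sum_{k>t}E[\widetilde M_k]\le\min\{T_t,\;nx_{2h}+T_s\}.$$
We sum over the hybrids, and apply Cauchy–Schwarz with Lemma C.1(ii):
$$hx_h\le T_s+O\Big(\sqrt{\epsilon\min\{T_t,\;nx_{2h}+T_s\}}\Big).\tag{6}$$

**Solving the recursion.** Let $h_0=\lceil\epsilon^{1/3}n\rceil$. Since $\epsilon n\ge1$, we have $h_0\le2\epsilon^{1/3}n$. Consider $h=h_0,2h_0,4h_0,\dots$ for as long as $2h\le n-t$. This list is nonempty because $\epsilon$ is small.

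Put $v=h/n$ and $y_h=n^2x_h/h$. Then $hx_h=v^2y_h$, $nx_{2h}=2vy_{2h}$ and $\epsilon\le v^3$. Lemma C.1(iii) gives $T_s=O(v^2)$. So (6) yields, for an absolute $C$,
$$y_h\le C(1+\sqrt{y_{2h}}).$$
For the largest $h$ in the list, $v>1/8$. There (6), with the term $T_t=O(1)$ in the minimum, gives $y_h=O(1)$. Downward induction bounds every $y_h$ in the list by one absolute constant. Hence $nx_1\le nx_{h_0}=O(\epsilon^{1/3})$. □

*Proof of Thm. 5.2(b).* Let $\epsilon=cn^{-3/4}$, and suppose the claim fails. Then the run is $\epsilon$-tight.

Let $R_k$ be the average of $F$ over all sets between $A^k$ and $B^k$, so that $R_n=F(S)$. Let $\gamma_i$ be the average of $F(U\cup e_i)-F(U)$ over $A^{i-1}\subseteq U\subseteq B^{i-1}\setminus e_i$. If $\xi_i$ indicates that $e_i$ is accepted, then
$$R_i-R_{i-1}=\gamma_i(\xi_i-\tfrac12)=\gamma_i(\xi_i-p_i)+\gamma_i\beta_i.\tag{7}$$

Submodularity gives $|\gamma_i|\le M_i$. In hybrid $i-1$, the last element is uniform in $B^{i-1}\setminus A^{i-1}$, and the others are decided fairly. There $M_n$ is the absolute value of exactly the kind of marginal averaged in $\gamma_i$. So $E|\gamma_i|\le\mu(i-1,n)\le x_1$ for $i>t$. By Lemma D.1, Lemma C.1(ii) and Cauchy–Schwarz,
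$$E\sum_{i>t}|\gamma_i|=O(\epsilon^{1/3}),\qquad E\sum_{i>t}|\gamma_i\beta_i|=O(\epsilon^{2/3}).\tag{8}$$

For $t\le j\le n$, consider the martingale
$$N_j=\Phi_t-4R_t+\sum_{t<i\le j}\big(Y_i-D_i-4\gamma_i(\xi_i-p_i)\big).$$
By (4) and (7), its final value is $N_n=4\sum_{i>t}\gamma_i\beta_i-Z+\Lambda$. Thus
$$E|N_n|=O(\epsilon^{2/3})=O(c^{2/3}/\sqrt n).$$
However, Lemma C.1(iv), (8) and Markov's inequality show that its absolute increments sum to at least $1/8$ with probability at least $1/8$. Cor. C.2 gives $E|N_n|\ge1/(192\sqrt n)$, a contradiction for small $c$. □

## E Proof of the lower bound

We prove Thm. 5.3. Split $V$ into halves $V_1,V_2$. For a set $U$, write $x=|U\cap V_1|$ and $z=|U\cap V_2|$. Let $\eta=n^{3/2}$ and
$$F(U)=(n+P)x+(n-P)z-4xz+\eta\big(\mathbf 1[z>0]-\mathbf 1[x=n/2]\big).$$
Each term, with its sign, is submodular, and $F(\emptyset)=0$. The bilinear part is nonnegative at the corners of $[0,n/2]^2$, and hence throughout it. The last bracket is negative only at $U=V_1$, where $F(V_1)=n(n+P)/2-\eta>0$. So $F\ge0$.

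With $x_0=(n-P)/4$ and $z_0=(n+P)/4$, the bilinear part equals
$$\frac{n^2-P^2}4-4(x-x_0)(z-z_0).$$
Use the schedule with $\kappa_i=0$ for $i\le P$ and $\kappa_i=i-1$ afterwards. The first $P$ transactions all read $(\emptyset,V)$.

**The concurrent phase.** An element of $V_1$ sees the marginals $(n+P,\,n-P+\eta)$, and an element of $V_2$ sees the reverse pair. Call a decision *exceptional* if it accepts an element of $V_1$ or rejects an element of $V_2$. Each decision is exceptional independently, with probability
$$\frac{n+P}{2n+\eta}\le\min\Big\{\frac12,\frac2{\sqrt n}\Big\}.$$
Let $\rho$ count the exceptional decisions, and let $P_1$ count the elements of $V_1$ in this phase. Put $d=\rho+|P_1-P/2|$. The binomial and hypergeometric second moments give $E[d^2]=O(n)$.

Let $\mathcal E$ be the event that this phase accepts some element of $V_2$ and rejects some element of $V_1$. Each transaction has conditional probability at least $0.3\cdot0.5$ of doing the former, and likewise the latter. So $\Pr[\mathcal E^c]\le2(0.85)^P$. On $\mathcal E$, the last term of $F$ equals $\eta$ on all sets between $A^P$ and $B^P$.

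**The serial phase.** Track the four integers
$$\alpha=x_0-|A\cap V_1|,\quad\alpha'=|B\cap V_1|-x_0,\quad\zeta=z_0-|A\cap V_2|,\quad\zeta'=|B\cap V_2|-z_0.$$
At time $P$, each lies in $[0,n/2]$, because $P\le n/5$. Each is also within $d$ of $(n-P)/4$. Hence $Q=\alpha\zeta'-\alpha'\zeta$ starts with $|Q|\le2nd$.

Assume $\mathcal E$, and stop when one of the four integers is first zero. This happens by time $n$. Before then, an element of $V_1$ has marginals $(4\zeta,4\zeta')$. It changes $Q$ by $-\zeta'$ with probability $\zeta/(\zeta+\zeta')$, and by $+\zeta$ otherwise. An element of $V_2$ has marginals $(4\alpha,4\alpha')$. It changes $Q$ by $+\alpha'$ with probability $\alpha/(\alpha+\alpha')$, and by $-\alpha$ otherwise.

So the stopped process $Q$ is a martingale with increments of magnitude at most $n$. Its final value satisfies $E[Q^2\mathbf 1_{\mathcal E}]=O(n^3)$.

In terms of the values at the stopping time, the output has $x-x_0\in[-\alpha,\alpha']$ and $z-z_0\in[-\zeta,\zeta']$. Therefore
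$$-(x-x_0)(z-z_0)\le\max\{\alpha\zeta',\alpha'\zeta\}=|Q|,$$
where the equality holds because one of the two products vanishes.

On $\mathcal E$ we thus have $F(S)\le(n^2-P^2)/4+4|Q|+\eta$. Off $\mathcal E$ we use $F=O(n^2)$ and $P\ge\sqrt n$. Together these give
$$E\Big[\Big(F(S)-\frac{n^2-P^2}4\Big)_+^2\Big]=O(n^3).$$
The best of $k$ runs therefore has expected value at most $(n^2-P^2)/4+O(\sqrt k\,n^{3/2})$. Dividing by $F^*\ge n(n+P)/2-n^{3/2}$ proves the theorem. □

## F Failed transactions in CC-2g

CC-2g computes two acceptance thresholds. One treats all pending transactions as accepted, and the other treats them as rejected. A transaction fails if its uniform random number falls between the two. The committed decisions are those of the serial algorithm [1].

With $x,z$ as in Appendix E, let
$$F(U)=\begin{cases}x,&z=0,\\ n^2+x,&z=1,\\ n^2-x-n(z-2),&z\ge2.\end{cases}$$
As $z$ grows, the increments in $x$ are $1,1,-1,-1,\dots$, and the increments in $z$ are $n^2,-2x,-n,-n,\dots$. Both are nonincreasing in both variables, so $F$ is submodular. It is also nonnegative, with $F(\emptyset)=0$.

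The first element of $V_2$ is accepted with probability $n/(n+1)$. After that, elements of $V_2$ are rejected for as long as $|B\cap V_2|\ge3$.

Let two threads process consecutive pairs, so that the first element of each pair is pending when the second is examined. Consider a pair at distance at least $\sqrt n$ from both ends of the order. With probability $1/4-o(1)$, it consists of an element of $V_2$ followed by an element of $V_1$, and it starts with $|A\cap V_2|=1$ and $|B\cap V_2|\ge3$.

The second transaction then has thresholds $q(-1,1)=0$ and $q(1,1)=1/2$, so it fails with probability 1/2. Summing over the pairs gives at least $(1/16-o(1))n$ expected failures. □
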